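# Robust Monitor Placement for Network Tomography: A Nearly Tight Approximation under Bounded Link Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the placement of as few monitors as possible so that additive link metrics can be identified from cycle-free paths in each of $T$ given topologies. He et al. proved this problem NP-hard and gave a logarithmic approximation. Suppose that one of the topologies is nominal and no topology lacks more than $f$ of its links. We give a polynomial-time algorithm with ratio $f+4$, regardless of the numbers of nodes, topologies, and newly appearing links. This is optimal up to an additive constant: for every fixed $f\ge3$, any constant ratio below $f-1$ is NP-hard to achieve. For $T\ge2$ arbitrary topologies, we obtain ratio $H(T)-1/2$, where $H$ is the harmonic number, and thus an exact algorithm for two topologies. Three topologies already make the problem APX-hard. When $T$ is part of the input, ratio $(1-\epsilon)\ln T$ is NP-hard to achieve.**

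## I. Introduction

Network tomography recovers link metrics, such as delays, from their sums along paths between designated nodes called *monitors*. Whether these sums determine every link metric depends on where the monitors are. For a fixed topology, a smallest sufficient set of monitors can be found in linear time [1].

Links, however, fail and appear over time. He et al. [2], [3] therefore introduced *robust monitor placement*, in which one set of monitors must serve a whole list of anticipated topologies. They expressed the problem through a family $\mathcal F$ of covering constraints, proved it NP-hard, and showed that a greedy algorithm has ratio $1+\ln|\mathcal F|$.

This guarantee deteriorates as the list grows, even if every topology is a slight variation of the same network. We address two questions: (i) Is a constant ratio possible when few links are missing from any one topology? (ii) Without this assumption, how does the difficulty depend on the number of topologies?

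### A. Related Work

Relevant results concern (1) monitor placement and (2) algorithms for covering problems.

In category (1), Ma et al. [1] characterize identifiability for one topology. The ratio in [2] can be sharpened to one plus the logarithm of the largest number of constraints containing a node, which is at most $1+\ln(4T)$ for $T$ topologies. The journal version [3] also gives a logarithmic ratio. Ren and Dong [4] study which links stay identifiable under every set of $k$ link failures. We follow [2] and allow an arbitrary list of topologies.

In category (2), the work closest to our main algorithm concerns Kleinberg's detection sets [5], which witness small cuts separating large parts of a graph. Feige and Mahdian [6] construct such sets by dividing the graph into small connected pieces. We borrow this idea and apply it to a linear programming (LP) solution, as is common for hitting sets [7]. The new ingredient is a stability condition on the pieces. It gives the optimal coefficient of $f$ and accommodates any number of new links.

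For few topologies, the matroid structure of connectivity requirements [8] and Wolsey's greedy analysis [9] lead to ratio $H(T)=\sum_{i=1}^T1/i$. Duh and Fürer [10] obtain $H(k)-1/2$ for set cover with sets of size at most $k$, and Fürer and Yu [11] improve the constant for $k\ge4$. These two results do not apply directly, because monitor constraints are nested and can require several distinct nodes. Our second algorithm extends that of [10] to such constraints.

### B. Summary of Contributions

1) We give an $(f+4)$-approximation when every topology lacks at most $f$ links of a nominal topology in the list (Theorem IV.4). The greedy algorithm of [2] can lose a logarithmic factor already for $f=2$.

2) We give an $(H(T)-1/2)$-approximation for any $T\ge2$ topologies (Theorem V.4). The ratio is $1$ for two topologies and $4/3$ for three.

3) We show that, unless P = NP, the first ratio cannot be reduced below $f-1$ for any fixed $f\ge3$ (Theorem VI.2). Under the same assumption, three topologies admit no approximation scheme, and the leading term $\ln T$ is optimal when $T$ is part of the input (Theorem VI.3).

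Section II gives the model, and Section III collects facts about a single topology. Sections IV and V present the two algorithms, Section VI gives the lower bounds, and Section VII concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. Network Models

The input is a list of simple undirected graphs $\mathcal G_t=(V,L_t)$, $t=1,\dots,T$.

**Definition 1.** The *link loss* of the list is
$$f:=\min_r\max_t|L_r\setminus L_t|.$$
We number the topologies so that $r=1$ attains the minimum, and call $\mathcal G_1$ and its links *nominal*.

Links in $L_t\setminus L_1$ do not count toward $f$, and different topologies may lack different links. The case $f=0$ is solved exactly in [2].

### B. Objective of Monitor Placement

A placement $M\subseteq V$ *identifies* a topology if the sums of link metrics along simple paths between distinct monitors determine all its link metrics. As in [2], connected components are treated separately, and a component with at most two nodes must consist of monitors.

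We seek a smallest placement that identifies every $\mathcal G_t$, and denote its size by $\mathrm{OPT}$. A *$\rho$-approximation* is a polynomial-time algorithm that returns such a placement with at most $\rho\cdot\mathrm{OPT}$ monitors.

## III. Identifiability of a Single Topology

### A. Identifiability Condition

Given $\mathcal G$ and $M$, form $\mathcal G_{ex}$ by adding two virtual nodes, each adjacent to exactly the nodes of $M$.

**Theorem III.1.** [1] A connected graph $\mathcal G$ with at least three nodes is identified by $M$ if and only if $|M|\ge3$ and $\mathcal G_{ex}$ is 3-vertex-connected.

The *neighbors* of a node set are the nodes outside it that are adjacent to it. We call a nonempty node set *weak* in $\mathcal G$ if it has at most two neighbors. The theorem then takes the following form.

**Lemma III.2.** A placement identifies $\mathcal G$ if and only if it meets every weak set of $\mathcal G$.

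Adding links creates no weak sets. Hence, if the list consists of failure scenarios of one network, the intact network can be added to the list without changing the problem.

### B. Placement Constraints

Section V also uses the following result, which is Lemma IV.3 of [2] together with the remark after Corollary V.4 there.

**Theorem III.3.** [2] For any topology $\mathcal G$, one can compute in polynomial time a family of constraints $(S,k)$, with $S\subseteq V$ and $1\le k\le3$, such that $M$ identifies $\mathcal G$ if and only if $|M\cap S|\ge k$ for every constraint. Any two of the sets $S$ are disjoint or nested.

## IV. Monitor Placement under Bounded Link Loss

### A. Fractional Placement

For $|Z|\le2$, every component of $\mathcal G_t-Z$ is weak, and every weak set contains such a component. Writing $x(X)=\sum_{v\in X}x_v$, we consider the LP
$$
\begin{aligned}
\min_{x\ge0}\quad&x(V)\\
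\text{s.t.}\quad&x(X)\ge1\quad\text{for all }t,\text{ all }|Z|\le2,\text{ and all components }X\text{ of }\mathcal G_t-Z.
\end{aligned}\tag{1}
$$
It has $O(T|V|^3)$ constraints, and its value is at most $\mathrm{OPT}$ by Lemma III.2.

Fix an optimal solution $x$ and a scale $\rho\ge1$. The *mass* of $X$ is $y(X):=\rho\,x(X)$, and $X$ is *light* if $y(X)<1$. By (1),
$$y(X)\ge\rho\quad\text{for every weak set }X\text{ of every topology.}\tag{2}$$
We can afford one monitor per unit of mass.

### B. Star Partition

In this subsection, adjacency and connectivity refer to $\mathcal G_1$.

**Definition 2.** A *star* is a node set $C$ of mass at least $1$, together with a *center* $c\in C$ and a partition of $C\setminus\{c\}$ into *branches*. Each branch is light, connected, and adjacent to $c$.

**Lemma IV.1.** Every connected set of mass at least $1$ can be split into stars in polynomial time.

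Suppose that we partition $V$ into stars and place monitors at the centers. A set without monitors must then be separated from the center of each branch that it meets. A lost link does this for only one branch. A weak set, however, may also have two neighbors, and each could be a center with arbitrarily many branches. The next condition limits this effect.

**Definition 3.** In a partition of $V$ into stars, a branch is *open* if it is adjacent to another branch of any star, and *closed* otherwise. The partition is *stable* if $y(C\setminus B)<2$ for every star $C$ and every open branch $B$ of $C$.

Algorithm 1 computes a stable partition and places at most two monitors in each star.

**Algorithm 1: Star Placement**

```
   input : Topologies G_1, ..., G_T and a scale ρ ≥ 1
   output: A placement M
1  solve LP (1) and set y ← ρx;
2  split each component of G_1 into stars;
3  while some star C has an open branch B with y(C \ B) ≥ 2 do
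4      take a branch B' adjacent to B, in a star C' (possibly C' = C);
5      if y(C') < 2 then
6          remove B from C, and replace C' by a split of C' ∪ B into stars;
7      else if y(B ∪ B') ≥ 1 then
8          remove B and B' from their stars, and split B ∪ B' into stars;
9      else
10         remove B from C, and replace the branch B' of C' by B ∪ B';
11 M ← the set of all centers;
12 foreach star of mass at least 2 that has an open branch do
13     add to M one node of one of its open branches;
```

**Lemma IV.2.** Algorithm 1 reaches a stable partition within $(|V|+1)^4$ iterations, and $|M|\le y(V)$.

*Complexity:* The algorithm solves one LP of polynomial size, and each iteration takes polynomial time. The running time is therefore polynomial even when $f$ and $T$ are part of the input.

### C. Performance Guarantee

Stability bounds the mass of an unmonitored set by its boundary in the nominal topology.

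**Lemma IV.3.** Let $M$ be the output of Algorithm 1. Let $X$ be a nonempty set disjoint from $M$, let $Z\subseteq V\setminus X$, and let $K$ be the set of nominal links between $X$ and $V\setminus(X\cup Z)$. If $|Z|\le2$, or if $X$ meets no closed branch, then
$$y(X)<|K|+2|Z|.$$

Comparing this bound with (2) gives our main result.

**Theorem IV.4.** For any list of topologies with link loss $f$, Algorithm 1 with $\rho=f+4$ returns in polynomial time a placement that identifies every topology and has at most $(f+4)\,\mathrm{OPT}$ monitors.

*Remark:* The proof counts only the lost links leaving a weak set. Thus $f$ can be replaced by the largest number of nominal links that join an inclusion-minimal weak set of some $\mathcal G_t$ to nodes outside that set and its neighbors in $\mathcal G_t$.

### D. Departure of Nodes

In [2], a departing node is modeled by deleting all its links, which can make $f$ large. When no links are added, each departure costs only two in the ratio.

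**Corollary IV.5.** Suppose that every $\mathcal G_t$ is obtained from $\mathcal G_1$ by deleting all links of at most $d$ nodes and at most $\ell$ further links. Then Algorithm 1 with $\rho=\ell+2d+4$ is a $\rho$-approximation. Here $\mathcal G_1$ need not attain the minimum in Definition 1.

## V. Monitor Placement for Arbitrary Topologies

### A. Slots and Tokens

We first convert the constraints of Theorem III.3 into a matching condition. A *slot* belongs to one topology and has a set of candidate nodes. For each topology, process its constraints $(S,k)$ in nondecreasing order of $|S|$. If fewer than $k$ of its slots have candidate sets inside $S$, create slots with candidate set $S$ until there are exactly $k$.

A *token* is a pair $(v,t)$, owned by node $v$. It may fill any slot of $\mathcal G_t$ for which $v$ is a candidate. A set of tokens is *independent* if it can be matched to distinct slots, and is a *base* if it can be matched onto all slots.

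**Lemma V.1.** A placement identifies every topology if and only if the tokens owned by its nodes contain a base.

Since $V$ identifies every topology, bases exist. They are the bases of a transversal matroid, which is a direct sum over the topologies.

### B. Completing a Partial Solution

A *group* is a nonempty set of tokens with one owner. It is a *singleton* if it has one token, *small* if it has at most two, and *large* otherwise.

A *partial solution* $Q$ is a family of disjoint groups with independent union. A *completion* of $Q$ is a further family $\mathcal A$ of groups such that $Q$ and $\mathcal A$ together partition a base. Their owners form a valid placement of size at most $|Q|+|\mathcal A|$.

All completions of $Q$ have the same number $n(Q)$ of tokens. Let $\tau(Q)$ be the least number of groups in a completion, and $s(Q)$ the least number of singletons. By matroid augmentation, $Q$ can be completed using only tokens of an optimal placement, so
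$$\tau(Q)\le\mathrm{OPT}.\tag{3}$$

Small groups can be optimized by graph matching, as for parity problems in gammoids [12].

**Lemma V.2.** Among the completions of $Q$ that have only small groups, one that minimizes both the number of groups and the number of singletons can be found in polynomial time.

For large groups, we use the semi-local search of [10]. A completion $\mathcal A'$ *improves* $\mathcal A$ if its pair (number of groups, number of singletons) is lexicographically smaller, and its large groups arise from those of $\mathcal A$ in one of two ways:

- at most two groups, each of size at most four, are added;
- one large group loses one token, and ceases to be large if it had three.

The small groups may change arbitrarily. There are polynomially many choices for the large groups, and Lemma V.2 handles each. Hence a *local optimum*, meaning a completion with no improvement, can be reached from any completion in polynomial time.

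**Lemma V.3.** A local optimum $\mathcal A$ has exactly $s(Q)$ singletons and satisfies
$$3|\mathcal A|\le n(Q)+s(Q)+\tau(Q).$$
Moreover, some completion has both $\tau(Q)$ groups and $s(Q)$ singletons.

In particular, $s(Q)$ can be computed in polynomial time. The set cover version of the last assertion is used in [11].

### C. Grouped Placement

Algorithm 2 selects the largest groups greedily. For groups of size four or five, it also avoids increasing the number of necessary singletons.

**Algorithm 2: Grouped Placement**

```
   input : Topologies G_1, ..., G_T
   output: A placement M
1  Q ← ∅;
2  while Q ∪ {g} is a partial solution for some new group g with |g| ≥ 6 do
3      add a largest such g to Q;
4  s ← s(Q);
5  while Q ∪ {g} is a partial solution with s(Q ∪ {g}) = s
         for some new group g with |g| ∈ {4, 5} do
6      add a largest such g to Q;
7  compute a locally optimal completion A of Q;
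8  M ← the owners of the groups in Q and A;
```

**Theorem V.4.** For any $T\ge2$ topologies, Algorithm 2 is an $(H(T)-1/2)$-approximation. In particular, it is exact for $T=2$.

*Complexity:* The tokens of a node belong to different topologies. Its largest available group in line 2 therefore consists of all its tokens that can be added individually. Line 5 examines $O(|V|T^5)$ groups. The running time is thus polynomial in both $|V|$ and $T$.

## VI. Hardness of Approximation

All our reductions use one construction. For a nonempty graph $J$, let $J^+$ be obtained by adding two nodes $a$ and $b$, adjacent to each other and to every node of $J$.

**Lemma VI.1.** A placement $M$ identifies $J^+$ if and only if $|M|\ge3$ and $M$ meets every component of $J$.

### A. Dependence on Link Loss

In *$f$-uniform vertex cover*, one seeks a smallest set meeting each of a given family of $f$-element sets. For every $\epsilon>0$, this problem is NP-hard to approximate within $f-1-\epsilon$ when $f\ge3$ [13]. Under the Unique Games Conjecture, the same holds for $f-\epsilon$ when $f\ge2$ [14].

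**Theorem VI.2.** Fix $f\ge3$ and $\epsilon>0$. Robust monitor placement with link loss at most $f$ is NP-hard to approximate within $f-1-\epsilon$, even if every topology has at most $f-1$ non-nominal links. Under the Unique Games Conjecture, this holds for ratio $f-\epsilon$ and every fixed $f\ge2$.

*Remark:* On the instances of this reduction with $f=2$, any five monitors satisfy all constraints of [2] other than the vertex cover constraints. After five steps, the greedy algorithm of [2] is therefore the maximum-degree rule for vertex cover. With unfavorable ties, that rule can lose a logarithmic factor [15]. Taking six copies of a bad graph leaves one copy untouched by the first five steps, so the greedy algorithm has ratio $\Omega(\log|V|)$. Algorithm 1 has ratio at most $6$ on these instances.

### B. Dependence on the Number of Topologies

**Theorem VI.3.** (i) There is a constant $\delta>0$ such that robust monitor placement with three topologies is NP-hard to approximate within $1+\delta$. (ii) For every $\epsilon>0$, it is NP-hard to approximate within $(1-\epsilon)\ln T$ when $T$ is part of the input.

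## VII. Conclusion

Unless P = NP, the best approximation ratio for robust monitor placement with fixed link loss $f\ge3$ lies between $f-1$ and $f+4$, however many topologies are given. For arbitrary topologies, ratio $H(T)-1/2$ is achievable, and the problem becomes hard at $T=3$. Two questions remain open. One is to close the additive gap of five. The other is whether the dependence on $f$ can be reduced when links only fail, since our lower bound uses newly appearing links.

## Appendix: Proofs

### A. Proof of Lemma III.2

Both conditions can be checked component by component, so let $\mathcal G$ be connected. If $|V|\le2$, both say that $M=V$. If $|V|\ge3$ and $|M|\le2$, both fail, since $V\setminus M$ is weak. Assume now that $|M|\ge3$.

If $M$ misses a weak set, the neighbors of that set separate it from the virtual nodes. Then $\mathcal G_{ex}$ is not 3-vertex-connected.

Conversely, let $M$ meet every weak set, and delete a set $Z$ of at most two nodes from $\mathcal G_{ex}$. If both virtual nodes are deleted, the connected graph $\mathcal G$ remains. Otherwise a virtual node survives. Every component of the nonempty graph $\mathcal G-Z$ contains a monitor and is therefore adjacent to every surviving virtual node. Thus $\mathcal G_{ex}-Z$ is connected, and Theorem III.1 applies. ∎

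### B. Proof of Lemma IV.1

Take a spanning tree of the set. If deleting some tree link leaves two parts of mass at least $1$, recurse on both parts. Otherwise, every tree link has a light side. Choose one such side and direct the link away from it.

Some node $c$ has no outgoing link. Every component of the tree minus $c$ is then light, connected, and adjacent to $c$. These components are the branches of a star with center $c$. ∎

### C. Proof of Lemma IV.2

Each component of $\mathcal G_1$ is weak, so line 2 is possible by (2). We show that each iteration preserves a partition into stars and lexicographically increases the vector consisting of:

1) the number of stars;
2) the number of stars of mass at least $2$;
3) the number of nodes in stars of mass below $2$;
4) minus the number of branches.

*Line 6.* Here $C'\ne C$, because $y(C)\ge2$. The star $C\setminus B$ still has mass at least $2$. The set $C'\cup B$ is connected and has mass at least $1$, so it can be split. If it yields several stars, the first coordinate increases. If it yields one star of mass at least $2$, the first coordinate is unchanged and the second increases. Otherwise the first two are unchanged and the third increases.

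*Line 8.* If $C'\ne C$, then $y(C\setminus B)\ge2$ and $y(C'\setminus B')>1$. If $C'=C$, then $y(C\setminus(B\cup B'))>1$. Thus the old stars remain stars. The connected set $B\cup B'$ supplies at least one new star, so the first coordinate increases.

*Line 10.* The set $B\cup B'$ is light, connected, and adjacent to the center of $C'$, so it is a valid branch. The affected stars have mass at least $2$ before and after the step. The first three coordinates are unchanged, and the fourth increases.

Each coordinate takes at most $|V|+1$ values, which bounds the number of iterations. The exit condition of the loop is stability. Finally, every star has mass at least $1$ and receives a second monitor only if its mass is at least $2$. Hence $|M|\le y(V)$. ∎

### D. Proof of Lemma IV.3

Adjacency refers to $\mathcal G_1$. Since $X$ contains no center, it is covered by the branches that meet it. Call such a branch $B$ *paid* if a link of $K$ has an endpoint in $X\cap B$. Each link of $K$ has exactly one endpoint in $X$. There are therefore at most $|K|$ paid branches, each of mass below $1$.

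Let $B$ be an unpaid branch meeting $X$. Then
$$\text{every neighbor of }X\cap B\text{ lies in }X\cup Z.\tag{4}$$

We claim that $B$ is open. Otherwise, the hypothesis gives $|Z|\le2$. As $B$ is closed, each neighbor of $X\cap B$ is a center or lies in $B\setminus X$. No such node is in $X$, so all of them are in $Z$ by (4). Then $X\cap B$ is a light weak set of $\mathcal G_1$, contrary to (2).

We now charge $B$ to a node of $Z$. If $B$ contains a node of $Z$, charge it to one such node. Otherwise, (4) and the connectivity of $B$ give $B\subseteq X$. In that case $B$ contains no monitor, and its center belongs to $Z$ by (4). Charge $B$ to its center.

A node of $Z$ that is not a center is charged at most its own branch, whose mass is below $1$. The center of a star $C$ is charged only open branches of $C$ that contain no monitor. If $y(C)<2$, their total mass is below $2$. If $y(C)\ge2$ and some branch is charged, then line 13 placed a monitor in an open branch $B^*$ of $C$. The charged branches lie in $C\setminus B^*$, which has mass below $2$ by stability.

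Thus each link of $K$ accounts for mass below $1$, and each node of $Z$ for mass below $2$. At least one branch meets $X$, so $K$ and $Z$ are not both empty. Summing gives $y(X)<|K|+2|Z|$. ∎

### E. Proofs of Theorem IV.4 and Corollary IV.5

In both cases, Lemma IV.2 gives $|M|\le\rho\,x(V)\le\rho\,\mathrm{OPT}$. It remains to prove identifiability.

For the theorem, suppose that $M$ misses a weak set $X$ of some $\mathcal G_t$. Let $Z$ be its set of neighbors in $\mathcal G_t$. Every nominal link between $X$ and $V\setminus(X\cup Z)$ is absent from $\mathcal G_t$, so there are at most $f$ such links. Lemma IV.3 gives $y(X)<f+4$, contrary to (2). By Lemma III.2, $M$ identifies every topology.

For the corollary, suppose that $M$ misses a component $X$ of $\mathcal G_t-Z$, where $|Z|\le2$. By (2), $X$ is not contained in a branch. It contains no center and is connected in $\mathcal G_1$, because no links were added. Hence it meets no closed branch.

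Also, $X$ has at least two nodes and is connected in $\mathcal G_t$, so it contains no departed node. Add the departed nodes to $Z$ and apply Lemma IV.3. This gives $y(X)<\ell+2(d+2)=\rho$, again contrary to (2). ∎

### F. Proof of Lemma V.1

Consider one topology. For each constraint $(S,k)$, at least $k$ slots have candidate sets inside $S$. If the slots are filled by distinct monitors, all constraints therefore hold.

Conversely, suppose that $M$ satisfies the constraints. Let $S$ be a candidate set, and let $(S,k)$ be the last constraint that created a slot with this set. No later slot has its candidate set inside $S$. Hence exactly $k\le|M\cap S|$ slots have candidate sets inside $S$.

In any family of slots, the distinct maximal candidate sets are pairwise disjoint. Summing the preceding bound over them verifies Hall's condition, so distinct monitors can fill all slots. Apply this to each topology and use Theorem III.3. ∎

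### G. Proof of Lemma V.2

Build a graph on the slots and tokens, joining each token to the slots that it may fill. For each node $v$, take its tokens not used by $Q$, add a dummy vertex if their number is odd, and make these vertices a clique $K_v$ of even order.

Consider matchings that cover all slots and all tokens of $Q$. Such matchings exist because $Q$ has a completion. The tokens matched to slots form a base containing the tokens of $Q$, and every such base arises in this way.

Fix such a base, and let it have $d_v$ tokens in $K_v$. The least possible number of unmatched vertices is the number of odd $d_v$. This is also the least number of singletons needed to divide these tokens into small groups.

Augmentation never uncovers a vertex. Starting from one matching of the required kind, Edmonds' algorithm [16] therefore finds a maximum matching of that kind. The resulting completion has the least possible number $\sigma$ of singletons. It also has the fewest groups, since their number is $(n(Q)+\sigma)/2$. ∎

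### H. Proof of Lemma V.3

Let $\mathcal O$ be any completion of $Q$. Let $W$ and $W^*$ be the bases partitioned by $Q\cup\mathcal A$ and $Q\cup\mathcal O$.

*Exchanges.* We use the classical exchange property of transversal matroids [17]. Match each of $W$ and $W^*$ onto the slots. The symmetric difference of the two matchings consists of disjoint alternating cycles and paths. The paths pair the tokens of $W\setminus W^*$ with those of $W^*\setminus W$.

Extend this pairing by the identity on $W\cap W^*$ to a bijection $\pi:W\to W^*$. For any $Y\subseteq W$, the sets $W\setminus Y$ and $\pi(Y)$ are disjoint. Flipping the paths that start in $Y$ shows that their union is a base.

Form a bipartite multigraph with sides $\mathcal A$ and $\mathcal O$. Each token $e$ of $\mathcal A$ is an edge joining its group to the group of $\pi(e)$. To *switch* an edge set $Y$, remove its tokens from the groups of $\mathcal A$, add the group $o\cap\pi(Y)$ for each $o\in\mathcal O$, and discard empty sets. The result is a completion of $Q$.

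*Small groups.* We claim that the small groups of $\mathcal A$ can be matched into $\mathcal O$ in this multigraph. Otherwise, take a minimal family $\mathcal S$ of small groups violating Hall's condition, with neighborhood $\mathcal N$. By minimality, $|\mathcal N|=|\mathcal S|-1$, and removing any one member of $\mathcal S$ leaves the neighborhood unchanged. Each member of $\mathcal N$ thus has at least two neighbors in $\mathcal S$.

Switch all edges at $\mathcal S$. This replaces $\mathcal S$ by $|\mathcal N|$ groups, each with at least two tokens, and with at most $2|\mathcal N|+2$ tokens in total. At most two of them are large, and none has more than four tokens. This is an improvement, a contradiction. The claim follows, and $\mathcal A$ has at most $|\mathcal O|$ small groups.

*Singletons.* Fix such a matching. From a singleton of $\mathcal A$, follow its matching edge to a group of $\mathcal O$. Stop if that group is a singleton. Otherwise, follow another of its edges, which is not a matching edge, back to $\mathcal A$. This leads to a large group or to a group of size two. Stop in the first case, and continue along the matching edge in the second.

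A group of size two in $\mathcal A$ can be entered only by its unique non-matching edge. A group of $\mathcal O$ can be entered only by its matching edge, and a singleton of $\mathcal A$ cannot be entered. Hence these walks never repeat a vertex, and walks from different singletons are disjoint.

Suppose that a walk ends at a large group of $\mathcal A$, and switch its edges. Its small groups are replaced by equally many groups of size two, and the large group loses one token. The number of groups is unchanged and one singleton disappears, which is an improvement. Every walk therefore ends at a singleton of $\mathcal O$. Thus $\mathcal A$ has no more singletons than $\mathcal O$.

*Conclusion.* Let $\mathcal A$ have $a_j$ groups of size $j$. Since $\mathcal O$ was arbitrary, $a_1=s(Q)$ and $a_1+a_2\le\tau(Q)$. Hence
$$3|\mathcal A|\le n(Q)+2a_1+a_2\le n(Q)+s(Q)+\tau(Q).$$
For the last assertion, start from a completion with $\tau(Q)$ groups and apply improvements until a local optimum is reached. ∎

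### I. Proof of Theorem V.4

The output is valid by Lemma V.1. If $T=2$, all groups are small and $Q$ stays empty. A local optimum then has $\tau(\emptyset)\le\mathrm{OPT}$ groups. Assume now that $T\ge3$.

Adding a non-singleton group to a partial solution cannot decrease $s(\cdot)$. A group that passes the test in line 5 would therefore have passed it at every earlier iteration of that loop. It follows that groups are added to $Q$ in nonincreasing order of size.

For $i\ge3$, let $Q_i$ consist of the selected groups of size greater than $i$. Put $n_i=n(Q_i)$ and $m_i=\min(i,T)$. For $i\ge5$, no group of size greater than $i$ can be added to $Q_i$. Thus (3) gives
$$n_i\le m_i\,\mathrm{OPT}.\tag{5}$$

For $i\in\{3,4,5\}$, we have $s(Q_i)=s$. By Lemma V.3, $Q_i$ has a completion with at most $\mathrm{OPT}$ groups, exactly $s$ of which are singletons. Its groups have size at most five, because $Q_5\subseteq Q_i$. A group of size greater than $i$ in this completion would pass the test in line 5 at $Q_i$, contrary to the definition of $Q_i$. Hence
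$$n_i\le m_i(\mathrm{OPT}-s)+s\le m_i\,\mathrm{OPT}-2s,\qquad i=3,4,5.\tag{6}$$

For $i\ge4$, the final $Q$ has $(n_i-n_{i-1})/i$ groups of size $i$. Since $n_i$ is eventually constant, summation by parts gives
$$|Q|+\frac{n_3}{3}=\sum_{i\ge3}\frac{n_i}{i(i+1)}.$$
We also have
$$\sum_{i\ge3}\frac{m_i}{i(i+1)}=H(T)-\frac56,\qquad\sum_{i=3}^5\frac1{i(i+1)}=\frac16.$$
Combining Lemma V.3 with (3), (5), and (6), we obtain
$$|M|\le\Big(H(T)-\frac56\Big)\mathrm{OPT}-\frac s3+\frac{s+\mathrm{OPT}}3=\Big(H(T)-\frac12\Big)\mathrm{OPT}.\qquad∎$$

### J. Proof of Lemma VI.1

Deleting $\{a,b\}$ leaves the components of $J$. Deleting any other set of at most two nodes leaves a connected graph, because $a$ or $b$ survives. Any three monitors meet that graph. Since three monitors are necessary by Theorem III.1, the claim follows from Lemma III.2. ∎

### K. Proof of Theorem VI.2

Let $\mathcal E$ be a nonempty family of $f$-element subsets of a set $U$, with smallest cover size $h$. Let $J_0$ be the tree on $U\cup\{w\}$ that joins a new node $w$ to every node of $U$. For each $e\in\mathcal E$, obtain $J_e$ from $J_0$ by deleting the $f$ links between $w$ and $e$ and adding a path through the nodes of $e$. The components of $J_e$ are $e$ and $(U\setminus e)\cup\{w\}$.

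Take $J_0^+$ as the nominal topology, together with all $J_e^+$. Each $J_e^+$ lacks $f$ nominal links and has $f-1$ new ones. By Lemma VI.1, $M\cap U$ is a cover for every valid placement $M$. Conversely, any cover together with $\{a,b,w\}$ is a valid placement. Hence $\mathrm{OPT}\le h+3$.

Suppose that we have a $\rho$-approximation for a constant $\rho$. Apply it to the instance built from $p$ disjoint copies of $(U,\mathcal E)$, and return the smallest of the $p$ resulting covers. Its size is at most
$$\rho(ph+3)/p\le(\rho+3\rho/p)\,h.$$
Since $p$ can be any constant, both claims follow from [13] and [14]. ∎

### L. Proof of Theorem VI.3

(i) Petrank [18] shows that the following holds for some $\gamma>0$. Given triples $U\subseteq A_1\times A_2\times A_3$, where the $A_i$ are disjoint sets of size $q$, it is NP-hard to distinguish instances with $q$ disjoint triples from those with at most $(1-\gamma)q$. We may assume that $q\ge3$ and that every element occurs in a triple.

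For $i=1,2,3$, let $J_i$ be the graph on $U$ in which two triples are adjacent if their $i$-th coordinates agree. Consider the topologies $J_1^+,J_2^+,J_3^+$. By Lemma VI.1, any $q$ disjoint triples form a valid placement.

Conversely, the triples in a valid placement $M$ cover all $3q$ elements. Assign each element to one triple of $M$ containing it. The triples that receive three elements are disjoint. In the second case, therefore, $3q\le2|M|+(1-\gamma)q$, which gives $|M|\ge(1+\gamma/2)q$. Any $\delta<\gamma/2$ suffices.

(ii) Dinur and Steurer [19] show that set cover on $T$ elements is NP-hard to approximate within $(1-\eta)\ln T$ for every $\eta>0$. Equivalently, this holds for finding a smallest set that meets $T$ given nonempty sets. Let $h$ be the optimum, and build the $T$ topologies $J_e^+$ as in the preceding proof, now with sets $e$ of any size.

Again, every valid placement yields a cover, and $\mathrm{OPT}\le h+3$. If $h<6/\epsilon$, exhaustive search finds an optimal cover in polynomial time. Otherwise, a $((1-\epsilon)\ln T)$-approximation yields a cover of size at most
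$$(1-\epsilon)(h+3)\ln T\le(1-\epsilon/2)\,h\ln T.$$
The claim follows from [19] with $\eta=\epsilon/2$. ∎
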